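# Learning the linear quadratic regulator from short simulations

Claude

*Autonomous unpublished manuscript*

***Abstract*— Existing guarantees for learning the linear quadratic regulator from cost values use simulations whose length grows as $\log(1/\epsilon)$ with the accuracy $\epsilon$. We remove this growth for continuous-time systems when each simulation reveals a single cost and no state. A direct search method converges linearly with a simulation time independent of $\epsilon$. It uses $O(1/\epsilon)$ simulations, which is optimal at any fixed simulation time. With two or more inputs, the same rate is attained with arbitrarily short simulations and without a stabilizing initial gain. All constants are polynomial in the problem data. With one input no such result can hold: on a family of uniformly well-conditioned systems of growing dimension, polynomial sample complexity forces a simulation time of order $\log(1/\epsilon)$.**

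***Index Terms*— Linear quadratic regulator, lower bounds, rational approximation, sample complexity, simulation time, zero-order optimization.**

## I. Introduction

Direct search methods in reinforcement learning tune a controller by running it and recording the cost. They spend two resources: the number of simulations and the length of each. The linear quadratic regulator (LQR) is the standard benchmark for both. Its objective has an infinite horizon, so every finite simulation is biased. We ask how long simulations must be when the cost is all that is observed.

Fazel et al. [2] proved global convergence of gradient descent and random search for the discrete-time LQR. For continuous-time systems, Mohammadi, Soltanolkotabi, and Jovanović [1] showed that one-point random search reaches accuracy $\epsilon$ with simulation time $O(\log(1/\epsilon))$. Their bound requires $\tilde O(\epsilon^{-4})$ simulations.

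Other work has reduced the number of simulations. In discrete time, Malik et al. [3] obtained $\tilde O(\epsilon^{-2})$ from one-point infinite-horizon costs. Moghaddam et al. [4] obtained $\tilde O(\epsilon^{-1})$ by also observing a state and perturbing an action. If two simulations can share an initial condition, $O(\log(1/\epsilon))$ simulations suffice [5], and high-probability guarantees are available with one pair per iteration [6]. The stabilizing initial gain can be dispensed with by discounting [7] or by receding horizons [8], [9]. In these works, approaching the optimal gain requires either infinite-horizon costs or a horizon that grows with the accuracy.

We show that the horizon need not grow, and that the number of inputs determines how short it can be.

- For any number of inputs, $O(1/\epsilon)$ one-point simulations of length independent of $\epsilon$ suffice.
- For at least two inputs, any prescribed length suffices, with polynomial constants and without a stabilizing gain.
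- For one input, a length independent of both the dimension and $\epsilon$ forces superpolynomial sample complexity.

To our knowledge, these are the first guarantees for one-point cost feedback with an accuracy-independent simulation time, and the first lower bound on that time. The sample bound also improves on [1], [3], although exponents approaching one are known for highly smooth objectives with unbiased evaluations [10]. The smaller count in [5] uses shared initial conditions, and we prove that it is unattainable in our setting at a fixed simulation time.

Section II sets up the problem and Section III states the results. Section IV treats inexact gradient descent, and Section V constructs the gradient estimate. Sections VI and VII prove the upper and lower bounds, and Section VIII concludes.

## II. Problem formulation

Let $\dot x=Ax+Bu$ with $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$, and $(A,B)$ stabilizable. The initial condition $x(0)\sim\mathcal D$ satisfies $\|x(0)\|_2\le M$ and $\Omega:=\mathbb E[x(0)x^T(0)]\succ0$. For weights $Q,R\succ0$ and the feedback $u=-Kx$, put

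$$A_K:=A-BK,\qquad W_K:=Q+K^TRK .$$

Let $\mathcal S$ be the set of gains for which $A_K$ is Hurwitz. For $K\in\mathcal S$, let $X(K)$ and $P(K)$ solve

$$A_KX+XA_K^T+\Omega=0,\qquad A_K^TP+PA_K+W_K=0. \tag{1}$$

The LQR objective is $f(K):=\operatorname{trace}(W_KX(K))=\operatorname{trace}(P(K)\Omega)$ on $\mathcal S$, and $f:=\infty$ elsewhere. Its minimum $f^\star$ is attained at $K^\star=R^{-1}B^TP^\star$, where $P^\star$ is the stabilizing Riccati solution. Moreover, $P^\star\preceq P(K)$ on $\mathcal S$.

A *simulation* takes a gain $K$ and a length $t>0$, draws a fresh $x(0)\sim\mathcal D$, and returns the number $\int_0^t(x^TQx+u^TRu)\,\mathrm ds$. Its mean is

$$f_t(K):=\int_0^t\operatorname{trace}\big(W_K\,\mathrm e^{A_Ks}\,\Omega\,\mathrm e^{A_K^Ts}\big)\,\mathrm ds. \tag{2}$$

Neither $x(0)$ nor the trajectory is revealed. This is the information used by the gradient estimate of [1]. We write $N$ for the total number of simulations and $\tau$ for the bound on their length.

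The learner knows $Q$, $R$, $M$, an initial gain $K^0$, and a number $\kappa\ge1$ with

$$\|A\|_2,\ \|B\|_2^{\pm1},\ \|Q^{\pm1}\|_2,\ \|R^{\pm1}\|_2,\ \|\Omega^{\pm1}\|_2,\ \|P^\star\|_2,\ \|K^0\|_2\ \le\ \kappa. \tag{3}$$

The matrices $A$, $B$, $\Omega$ are unknown. We write $a\lesssim b$ if $a\le C\kappa^Cb$ for an absolute constant $C$, so this notation hides no dimension. Each occurrence of $\mathrm{poly}(\cdot)$ is a fixed polynomial.

Our first method keeps the update of [1],

$$K^{k+1}:=K^k-\alpha\,\overline\nabla f(K^k), \tag{RS}$$

with a new gradient estimate $\overline\nabla f$, given in Algorithm 1.

## III. Main results

Throughout, $\epsilon,\delta\in(0,1/2]$. The first theorem covers every instance considered in [1] once $\kappa$ is large enough.

**Theorem 1:** *Let $f(K^0)-f^\star\le\kappa$. There are $\alpha,\gamma\in(0,1]$ with $1/\alpha\lesssim1$ and $1/(1-\gamma)\lesssim1$ such that, with probability at least $1-\delta$, (RS) with Algorithm 1 simulates only stabilizing gains and satisfies*

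$$f(K^k)-f^\star\le\kappa\gamma^k,\qquad 0\le k\le k_\epsilon:=\Big\lceil\frac{\log(\kappa/\epsilon)}{\log(1/\gamma)}\Big\rceil .$$

*In particular, the last iterate is $\epsilon$-optimal. The simulations satisfy*

$$\tau\lesssim\min\{n^2\log(2n),\ \log(mn/\epsilon)\},\qquad N\le\mathrm{poly}(\kappa,m,n,M)\,\frac{\log(1/\delta)}{\epsilon}.$$

A second input removes every restriction on the simulation time.

**Theorem 2:** *Let $m\ge2$ and $\tau,r\in(0,1]$. The gain $K^0$ need not be stabilizing. With probability at least $1-\delta$, Algorithm 2 returns a gain $\hat K$ with $f(\hat K)-f^\star\le\epsilon$. It uses*

$$N\le\mathrm{poly}(\kappa,m,n,M,1/\tau,1/r)\,\frac{\log(1/\delta)}{\epsilon}$$

*simulations, chosen in advance, with length at most $\tau$ and gains satisfying $\|K-K^0\|_F\le r$.*

The last theorem shows that the factor $\log(1/\delta)/\epsilon$ and the condition $m\ge2$ are both necessary.

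**Theorem 3:** *Let $\delta<1/4$. Consider an adaptive randomized algorithm that knows $\mathcal D$ and runs at most $N$ simulations of length at most $\tau$, with arbitrary gains. Suppose it returns an $\epsilon$-optimal gain with probability at least $1-\delta$ on every controllable instance satisfying (3) and $f(K^0)-f^\star\le\kappa$, where $\kappa=10$, $M=\sqrt{8n}$, and $K^0=0$.*

*(a) For all $m,n$ and $\epsilon\le10^{-4}$,*
$$N\ge\frac{\log(1/(4\delta))}{10^4\,\tau^2\epsilon}.$$

*(b) For $m=1$, $n=\ell+2\ge4$, and $\epsilon\le144^{-(\ell+1)}$,*
$$N\ge(\ell!/\tau^\ell)^2\log(1/(4\delta)).$$

To interpret (b), fix $\delta=1/12$ and $\epsilon=144^{-(\ell+1)}$, so that $n$ is of order $\log(1/\epsilon)$. Since $\ell!\ge(\ell/\mathrm e)^\ell$, a fixed $\tau$ forces $N\ge(1/\epsilon)^{c\log\log(1/\epsilon)}$ for some $c>0$ and all large $\ell$. Likewise, $N\le\mathrm{poly}(n,1/\epsilon)$ forces $\tau\ge c'\log(1/\epsilon)$, where $c'>0$ depends only on the polynomial. On this family, the simulation time in Theorem 1 is therefore optimal up to a constant.

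## IV. Synthesis with a known model

Put $E_K:=RK-B^TP(K)$. For $K,K'\in\mathcal S$ and $\Delta:=K'-K$, subtracting the Lyapunov equations for $P(K')$ and $P(K)$ gives the standard identities

$$f(K')-f(K)=\operatorname{trace}\big((2\Delta^TE_K+\Delta^TR\Delta)X(K')\big),\qquad \nabla f(K)=2E_KX(K). \tag{4}$$

Testing (1) on an eigenvector for the least eigenvalue gives

$$\lambda_{\min}(X(K))\ge\frac{\lambda_{\min}(\Omega)}{2\|A_K\|_2},\qquad \lambda_{\min}(P(K))\ge\frac{\lambda_{\min}(Q)}{2\|A_K\|_2}. \tag{5}$$

### A. Regularity over a sublevel set

Define $\mathcal G:=\{K: f(K)-f^\star\le\kappa\}$ and $\mathcal G_\rho:=\{K+U:K\in\mathcal G,\ \|U\|_2\le\rho\}$. Bounds of the following type are known [2], [5]. Appendix A verifies that the constants can be taken independent of the dimension.

**Lemma 1:** *There are $\rho,\nu\in(0,1]$, $\mu\in(0,1/(4\kappa)]$, and $L\ge1$, determined by $\kappa$ and with $1/\rho,1/\nu,1/\mu,L\lesssim1$, such that:*

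1. *On $\mathcal G_\rho$, we have $\|\mathrm e^{A_Kt}\|_2^2\lesssim\mathrm e^{-\nu t}$ and $\|K\|_2,\|X(K)\|_2,\|P(K)\|_2\lesssim1$. The Hessian of $f$ has norm at most $L$.*
2. *On $\mathcal G$, we have $\|\nabla f(K)\|_F^2\ge2\mu(f(K)-f^\star)$.*

### B. Descent with an inexact gradient

**Proposition 1:** *There is $\alpha\in(0,1/L]$ with $1/\alpha\lesssim1$ such that, if $K\in\mathcal G$ and $\|G-\nabla f(K)\|_F\le\eta\le1$, then*

$$f(K-\alpha G)-f^\star\le(1-\alpha\mu)(f(K)-f^\star)+\alpha\eta^2/2 .$$

*Proof:* By (4) and Lemma 1, $\|G\|_2\lesssim1$. Choose $\alpha$ so that $\alpha\|G\|_2\le\rho$ for all such $G$. The step then stays in $\mathcal G_\rho$, and

$$f(K-\alpha G)-f(K)\le-\alpha\langle\nabla f(K),G\rangle+\tfrac\alpha2\|G\|_F^2=\tfrac\alpha2\big(\|G-\nabla f(K)\|_F^2-\|\nabla f(K)\|_F^2\big).$$

Now apply the second part of Lemma 1. ∎

## V. Gradient estimation

The estimate in [1] has two biases, caused by the finite horizon and by the nonzero perturbation radius. We remove both by using the fact that the relevant functions are rational.

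### A. Rational structure of the cost

Let $d:=n^2+2$, and let $\|q\|_1$ be the sum of the absolute values of the coefficients of a polynomial $q$. Call a pair $(p,q)$ of real polynomials *admissible* if

$$\deg p,\ \deg q\le d,\qquad q(0)=1,\qquad\|q-1\|_1\le1/2.$$

Let $\mathcal R$ be the set of ratios $p/q$ of admissible pairs.

**Lemma 2:** *Let $t_0:=\nu^{-1}\log(3n^2)$. There is $r_0\in(0,\rho]$ with $1/r_0\lesssim n^2$ such that:*

*(a) For $K\in\mathcal G_\rho$, the function $\varphi(z):=\sum_{j\ge0}\big(f_{(j+1)t_0}(K)-f_{jt_0}(K)\big)z^j$ belongs to $\mathcal R$, and $\varphi(1)=f(K)$.*

*(b) For $K\in\mathcal G$ and $\|U\|_2\le1$, the function $z\mapsto f(K+zr_0U)$ on $[-1,1]$ belongs to $\mathcal R$.*

*Proof:* Let $\mathcal T$ be a linear operator on $\mathbb R^{n\times n}$ with spectral radius at most $1/(3n^2)$. Then $q(z):=\det(I-z\mathcal T)$ satisfies

$$\|q-1\|_1\le\big(1+\tfrac1{3n^2}\big)^{n^2}-1\le\mathrm e^{1/3}-1<\tfrac12 .$$

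By Cramer's rule, $q(z)(I-z\mathcal T)^{-1}$ is a polynomial of degree less than $n^2$.

For (a), take $\mathcal T(Y):=\mathrm e^{A_Kt_0}Y\mathrm e^{A_K^Tt_0}$. By Lemma 1, its spectral radius is at most $\mathrm e^{-\nu t_0}=1/(3n^2)$. By (2),

$$\varphi(z)=\Big\langle W_K,\ (I-z\mathcal T)^{-1}\int_0^{t_0}\mathrm e^{A_Ks}\Omega\,\mathrm e^{A_K^Ts}\,\mathrm ds\Big\rangle .$$

At $z=1$ the series telescopes to $f(K)$.

For (b), take

$$\mathcal T(Y):=-r_0\int_0^\infty\mathrm e^{A_Ks}(BUY+YU^TB^T)\,\mathrm e^{A_K^Ts}\,\mathrm ds .$$

Its norm is $\lesssim r_0$, hence at most $1/(3n^2)$ for a suitable $r_0$. Equation (1) gives $X(K+zr_0U)=(I-z\mathcal T)^{-1}X(K)$. Since $W_{K+zr_0U}$ is quadratic in $z$, the claim follows. ∎

### B. Stable rational fitting

We use two kinds of data $y\in\mathbb R^{2d+1}$ about a function in $\mathcal R$, each with its own seminorm.

- **(C)** The data approximate the Taylor coefficients of orders $0,\dots,2d$. We regard $y$ as a polynomial and let $\|w\|$ be the sum of the absolute values of these coefficients of $w$.
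- **(V)** The data approximate the values at the Chebyshev nodes $z_i:=\cos\frac{(2i+1)\pi}{4d+2}$, $0\le i\le2d$. We regard $y$ as a function on the nodes and let $\|w\|:=\max_i|w(z_i)|$.

In both cases $\|qw\|\le\|q\|_1\|w\|$. The *fit* to $y$ is $\hat\varphi:=\hat p/\hat q$, where $(\hat p,\hat q)$ solves the linear program

$$\text{minimize }\ \|\hat p-\hat q\,y\|\ \text{ over admissible pairs.} \tag{6}$$

Summing a series through a rational approximant is classical [11], as is the linearized residual in (6) [12], [13]. The constraint on $\hat q$ gives an error bound that needs no separation of poles.

**Lemma 3:** *Let $\varphi\in\mathcal R$. In case (C), $|\hat\varphi(1)-\varphi(1)|\le18\|y-\varphi\|$. In case (V), $|\hat\varphi'(0)-\varphi'(0)|\le54d^2\|y-\varphi\|$.*

*Proof:* Write $\varphi=p/q$ with $(p,q)$ admissible. Optimality gives $\|\hat p-\hat qy\|\le\|p-qy\|\le\frac32\|y-\varphi\|$. The polynomial

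$$w:=\hat pq-p\hat q=q(\hat p-\hat qy)-\hat q(p-qy)$$

has degree at most $2d$ and satisfies $\|w\|\le\frac92\|y-\varphi\|$. Also, $\hat\varphi-\varphi=w/(q\hat q)$.

In case (C), use $|w(1)|\le\|w\|$ and $q(1)\hat q(1)\ge1/4$.

In case (V), expand $w=\sum_{j=0}^{2d}c_jT_j$ in Chebyshev polynomials. Discrete orthogonality gives $|c_j|\le2\|w\|$, and $|T_j(0)|+|T_j'(0)|\le2d$. Since $(q\hat q)(0)=1$ and $|(q\hat q)'(0)|\le1$,

$$|\hat\varphi'(0)-\varphi'(0)|\le|w'(0)|+|w(0)|\le4d(2d+1)\|w\|\le12d^2\|w\|. \qquad ∎$$

### C. Total error

---
**Algorithm 1** Gradient estimation by rational fitting

**Input:** Gain $K$ and number of repetitions $N_0$.

For each of the $mn$ coordinate matrices $U$:

1. For each $i=0,\dots,2d$, estimate $f(K+z_ir_0U)$ by a number $y_i$, using one of the following options.
   - *Extrapolation.* For $j=1,\dots,2d+1$, let $\hat f_j$ be the average of $N_0$ simulations of this gain with length $jt_0$. Put $\hat f_0:=0$. Let $y_i$ be the value at $1$ of the (C)-fit to $(\hat f_{j+1}-\hat f_j)_{j=0}^{2d}$.
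   - *Truncation.* Let $y_i$ be the average of $N_0$ simulations of this gain with length $\tau$.
2. Let $\hat\varphi$ be the (V)-fit to $y$, and set $\langle\overline\nabla f(K),U\rangle:=\hat\varphi'(0)/r_0$.

**Output:** $\overline\nabla f(K)$.

---

We use whichever option has the shorter simulations. For a given system and small $\epsilon$, this is eventually extrapolation.

**Proposition 2:** *Let $K\in\mathcal G$ and $\eta,\delta'\in(0,1/2]$. With probability at least $1-\delta'$, Algorithm 1 achieves $\|\overline\nabla f(K)-\nabla f(K)\|_F\le\eta$. It uses $\mathrm{poly}(\kappa,m,n,M)\,\eta^{-2}\log(1/\delta')$ simulations of gains in $\mathcal G_\rho$, each of length $\lesssim\min\{n^2\log(2n),\log(mn/\eta)\}$.*

*Proof:* Put $\xi:=\eta r_0/(54d^2\sqrt{mn})$. By Lemmas 2(b) and 3, it suffices that every $y_i$ has error at most $\xi$.

By Lemma 1, each simulation returns a nonnegative number $\lesssim M^2$. There are at most $mn(2d+1)^2$ averages. By Hoeffding's inequality and a union bound, the stated number of simulations puts all of them within $\xi/(36(2d+1))$ of their means, with probability at least $1-\delta'$.

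With extrapolation, the increments then have total error at most $\xi/18$. Lemmas 2(a) and 3 give the required accuracy, and the longest simulation has length $(2d+1)t_0\lesssim n^2\log(2n)$.

With truncation, $0\le f-f_\tau\lesssim n\,\mathrm e^{-\nu\tau}$ on $\mathcal G_\rho$. This bias is at most $\xi/2$ for some $\tau\lesssim\log(mn/\eta)$. ∎

## VI. Control synthesis with an unknown model

### A. Any number of inputs: proof of Theorem 1

We let the sample size grow geometrically, as in [14]. Take $\alpha$ from Proposition 1 and $\gamma:=1-\alpha\mu/2$. At iteration $k<k_\epsilon$, apply Proposition 2 with

$$\eta_k^2:=\mu\kappa\gamma^k\le\tfrac14,\qquad\delta_k:=2^{k-k_\epsilon}\delta .$$

Suppose $f(K^k)-f^\star\le\kappa\gamma^k$, so that $K^k\in\mathcal G$. With conditional probability at least $1-\delta_k$, Proposition 1 gives

$$f(K^{k+1})-f^\star\le(1-\alpha\mu+\alpha\mu/2)\,\kappa\gamma^k=\kappa\gamma^{k+1}.$$

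Since $\sum_k\delta_k\le\delta$, induction proves convergence and the stability of all simulated gains.

Put $j:=k_\epsilon-k\ge1$. From $\kappa\gamma^{k_\epsilon-1}>\epsilon$ we get $\eta_k^{-2}\le\gamma^{j-1}/(\mu\epsilon)$. This gives the bound on $\tau$. It also gives the bound on $N$, because

$$\sum_{k<k_\epsilon}\eta_k^{-2}\log\frac1{\delta_k}\le\frac1{\mu\epsilon}\sum_{j\ge1}\gamma^{j-1}\Big(j+\log\frac1\delta\Big)\lesssim\frac{\log(1/\delta)}\epsilon. \qquad ∎$$

### B. Two or more inputs: proof of Theorem 2

When $m\ge2$, the first three time derivatives of the mean cost at $t=0$ determine the system. Algorithm 2 uses this fact to estimate a model from costs alone.

Write $A\Omega=H+S$, with $H$ symmetric and $S$ skew-symmetric. Parameterize models by $\theta=(\Omega,H,B,S)$, with the Frobenius norm. Let $\theta^\circ$ be the true parameter and $\Theta$ the closed ball of radius $1/(2\kappa)$ around it. On $\Theta$ we have $\Omega\succeq I/(2\kappa)$.

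Put $g_j(K;\theta):=\partial_t^{j+1}f_t(K;\theta)|_{t=0}$ and

$$Y_K:=A_K\Omega+\Omega A_K^T=2H-BK\Omega-\Omega K^TB^T.$$

Differentiating (2) gives

$$g_0=\operatorname{trace}(W_K\Omega),\qquad g_1=\operatorname{trace}(W_KY_K),\qquad g_2=2\operatorname{trace}(W_KA_KY_K). \tag{7}$$

These are polynomials of degree at most four in $K$. We evaluate them on the grid

$$\mathcal K:=\Big\{K^0+\tfrac r4V:\ V\in\mathbb Z_{\ge0}^{m\times n},\ \textstyle\sum_{i,j}V_{ij}\le4\Big\}.$$

It has $\binom{mn+4}{4}$ points, all within distance $r$ of $K^0$. Let $g(\theta)\in\mathbb R^{3|\mathcal K|}$ collect the values, with the Euclidean norm.

System (7) is triangular. Given data $y\in\mathbb R^{3|\mathcal K|}$, define $\Psi(y)$ by three successive linear least-squares fits:

1. Fit $\Omega$ to the data for $g_0$.
2. With that $\Omega$, fit $(H,B)$ to the data for $g_1$.
3. With those $(\Omega,H,B)$, fit $S$ to the data for $g_2$.

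Simulations give access only to finite differences. For $j=0,1,2$, let

$$D_j(K;\theta):=h^{-(j+1)}\sum_{i=1}^{j+1}(-1)^{j+1-i}\binom{j+1}{i}f_{ih}(K;\theta). \tag{8}$$

Let $D(\theta)$ collect these values over $\mathcal K$. The bias $\beta(\theta):=D(\theta)-g(\theta)$ can be computed for any candidate $\theta$ without simulation.

**Lemma 4:** *Let $m\ge2$. There is $\Lambda=\mathrm{poly}(\kappa,m,n,1/r)\ge2\kappa$, with $3\|A_K\|_2\le\Lambda$ on $\Theta\times\mathcal K$, such that:*

*(a) If $\|y-g(\theta^\circ)\|\le1/\Lambda$, then $\|\Psi(y)-\theta^\circ\|\le\Lambda\|y-g(\theta^\circ)\|$.*

*(b) If $h\le1/\Lambda$, then on $\Theta$ the map $\beta$ is bounded by $\Lambda h$ and is $\Lambda h$-Lipschitz.*

*Proof:* See Appendix B. ∎

We also need a continuous-time version of the certainty-equivalence bound of [16].

**Lemma 5:** *There is $\bar\eta>0$ with $1/\bar\eta\lesssim1$ for which the following holds. If $\|\hat A-A\|_2+\|\hat B-B\|_2\le\eta\le\bar\eta$, then $(\hat A,\hat B)$ is stabilizable and its LQR gain satisfies $f(\hat K)-f^\star\lesssim m\eta^2$.*

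*Proof:* See Appendix C. ∎

Shrinking $h$ with $\epsilon$ would amplify the noise and spoil the rate. We keep $h$ fixed and remove the bias by defect correction [15].

---
**Algorithm 2** Synthesis from arbitrarily short simulations

**Input:** $K^0$, $\tau$, $r$, number of repetitions $N_0$, and number of iterations $\bar k$.

1. Set $h:=\min\{\tau/3,\,1/(2\Lambda^3)\}$.
2. For each $K\in\mathcal K$ and $t\in\{h,2h,3h\}$, average $N_0$ simulations. Substitute the averages into (8) to obtain $\hat D$.
3. Set $\theta^0:=\Psi(\hat D)$ and $\theta^{k+1}:=\Psi\big(\hat D-\beta(\theta^k)\big)$ for $k<\bar k$.

**Output:** The LQR gain of the model $\theta^{\bar k}$, or $K^0$ if any step is undefined.

---

Since $3h\|A_K\|_2\le1$, every simulated cost is $\lesssim M^2$, whether or not $K$ is stabilizing. Fix $\zeta\le1/(2\Lambda^2)$. By Hoeffding's inequality and a union bound,

$$\mathrm{poly}(\kappa,m,n,M,1/h)\,\zeta^{-2}\log(1/\delta)$$

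simulations give $\|\hat D-D(\theta^\circ)\|\le\zeta$ with probability at least $1-\delta$. We work on this event and put $e_k:=\|\theta^k-\theta^\circ\|$.

First, $\|\hat D-g(\theta^\circ)\|\le\zeta+\Lambda h\le\Lambda^{-2}$, so $e_0\le1/\Lambda$. Next, if $e_k\le1/\Lambda$, then $\theta^k\in\Theta$ and

$$\|\hat D-\beta(\theta^k)-g(\theta^\circ)\|\le\zeta+\|\beta(\theta^\circ)-\beta(\theta^k)\|\le\zeta+\Lambda he_k\le\Lambda^{-2}.$$

Lemma 4(a) gives $e_{k+1}\le\Lambda\zeta+e_k/2\le1/\Lambda$. By induction, $e_k\le2^{-k}+2\Lambda\zeta$ for all $k$.

On $\Theta$, the map $\theta\mapsto(A,B)=((H+S)\Omega^{-1},B)$ has Lipschitz constant $\lesssim1$. By Lemma 5, the output is therefore $\epsilon$-optimal for $\zeta=\sqrt\epsilon/\mathrm{poly}(\kappa,m,\Lambda)$ and $\bar k=\lceil\log_2(1/\zeta)\rceil$. Since $h$ does not depend on $\epsilon$, the bound on $N$ follows. ∎

## VII. Lower bounds

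We use Le Cam's two-point method [17]. All instances below have $R=I$, $B=e_1e_1^T\in\mathbb R^{n\times m}$, and

$$\tfrac12I\preceq Q\preceq\tfrac32I,\qquad A+A^T\preceq-2I,\qquad\|A\|_2\le\sqrt{65}. \tag{9}$$

The initial condition is

$$x(0)=\sqrt{8n\,\mathrm e^{-Z}}\;v .$$

Here $Z$ has density $z^2\mathrm e^{-z}/2$ on $(0,\infty)$, and $v$ is an independent unit vector with $\mathbb E[vv^T]=I/n$. Since $\mathbb E[\mathrm e^{-Z}]=1/8$, we have $\Omega=I$ and $M=\sqrt{8n}$.

From (9), $X(0)\preceq I/2$ and $P^\star\preceq P(0)\preceq3I/4$. Hence $\|K^\star\|_F\le3/4$ and $\|A_{K^\star}\|_2<9$, and (4) gives $f(0)-f^\star<1$. All bounds involving $\kappa=10$ in Theorem 3 thus hold strictly.

**Lemma 6:** *Let $\epsilon\le10^{-4}$. Consider two such instances, labeled $\pm$, with the same $Q$ and $\mathcal D$ and with $\|K_+^\star-K_-^\star\|_F\ge10\sqrt\epsilon$. For a gain $K$ and a length $t$, let $c_\pm(v)$ be the cost from initial condition $v$. Suppose that for every $K$ and $t\le\tau$ there is an orthogonal matrix $O$, preserving the law of $v$, such that*

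$$|\log c_+(v)-\log c_-(Ov)|\le s\quad\text{almost surely.}$$

*Then every algorithm as in Theorem 3 has $N\ge4s^{-2}\log(1/(4\delta))$. The two instances need not be controllable.*

*Proof:* See Appendix D. ∎

### A. Number of simulations: proof of Theorem 3(a)

Let $v$ be uniform on the sphere. Take $Q=I$ and $A=-aI$, with $a\in\{1,\,1+100\sqrt\epsilon\}\subset[1,2]$. The only nonzero entry of $K^\star$ is $\sqrt{a^2+1}-a$. On $[1,2]$ its derivative has magnitude at least $1-2/\sqrt5>1/10$, which gives the required separation.

For every gain, $x(t)=\mathrm e^{-at}\mathrm e^{-BKt}x(0)$. Lemma 6 therefore applies with $O=I$ and $s=200\tau\sqrt\epsilon$. ∎

### B. Simulation time for one input: proof of Theorem 3(b)

We use a chain driven by the input, together with an undriven oscillator. The direction in which the oscillator turns affects the optimal gain. It affects the distribution of a simulated cost only through the response at the far end of the chain. Chains also underlie the hardness results of [18], which concern observed states.

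*The instances.* Write $x=(x_c,x_u)\in\mathbb R^\ell\times\mathbb R^2$, and let

$$\dot x_c=A_cx_c+e_1u,\qquad\dot x_u=(-I\pm\omega J)x_u,$$

$$A_c:=-2I+\sum_{i<\ell}e_{i+1}e_i^T,\qquad J:=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.$$

The running cost is $\|x\|_2^2+x_{c,\ell}\,x_{u,1}+u^2$. We choose $\omega\in(0,8]$ below, so (9) holds. With probability $2/n$, the vector $v$ is uniform on the unit circle of the $x_u$-plane. Otherwise, it is uniform on the unit sphere of the $x_c$-space.

*Separation of the optimal gains.* Let $P_1$ and $P_2$ be the $(c,c)$ and $(c,u)$ blocks of $P^\star$. The block $P_1$ is the Riccati solution for $(A_c,e_1)$ with unit weights. It does not depend on $\omega$ or on the sign, and $P_1\preceq I/2$. Thus $F:=A_c-e_1e_1^TP_1$ is Hurwitz and $\|F\|_2\le7/2$.

The off-diagonal block of the Riccati equation is

$$F^TP_2+P_2(-I\pm\omega J)+\tfrac12e_\ell e_1^T=0 .$$

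Solving it shows that the last entry of $K_\pm^\star$ is

$$\pm\frac12\int_0^\infty\big(e_\ell^T\mathrm e^{Ft}e_1\big)\,\mathrm e^{-t}\sin(\omega t)\,\mathrm dt=\mp\frac12\operatorname{Im}\frac1{\chi(1+\mathrm i\omega)},$$

where $\chi(z):=\det(zI-F)$. Here we used $e_\ell^T(zI-F)^{-1}e_1=1/\chi(z)$. This follows from Cramer's rule, since deleting the first row and last column of $zI-F$ leaves a triangular matrix with diagonal $-1$.

Each eigenvalue $\lambda$ of $F$ has $\operatorname{Re}\lambda<0$ and $|\lambda|\le7/2$. The sum of the arguments of the factors $1+\mathrm i\omega-\lambda$ is continuous in $\omega$ and vanishes at $\omega=0$. At $\omega=8$, each argument is at least $\pi/4$. Since $\ell\ge2$, we can choose $\omega\in(0,8]$ so that $\chi(1+\mathrm i\omega)$ is purely imaginary. Each factor has modulus at most $\sqrt{65}+7/2<12$. Consequently,

$$\|K_+^\star-K_-^\star\|_F\ge12^{-\ell}\ge10\sqrt\epsilon .$$

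*Closeness of the costs.* Fix any $K=[\,k_c^T\ \ k_u^T\,]$ and $t\le\tau$. Let $O_u$ be a reflection of the plane that fixes $k_u$, and put $O:=\operatorname{diag}(I,O_u)$. Then $O_uJ=-JO_u$ and $k_u^TO_u=k_u^T$. So if $(x_c,x_u,u)$ is the trajectory of instance $+$ from $v$, then $(x_c,O_ux_u,u)$ is the trajectory of instance $-$ from $Ov$.

If $v$ lies in the $x_c$-space, then $x_u\equiv0$ and the two costs agree. Otherwise $x_c(0)=0$, and $x_{c,\ell}$ is the convolution of $u$ with $\mathrm e^{-2t}t^{\ell-1}/(\ell-1)!$. With norms taken in $L^2[0,t]$, Young's inequality gives $\|x_{c,\ell}\|\le(\tau^\ell/\ell!)\|u\|$. The costs differ only in the cross term, so

$$|c_+(v)-c_-(Ov)|\le2\,\frac{\tau^\ell}{\ell!}\,\|u\|\,\|x_u\| .$$

Since $x_{c,\ell}^2+x_{c,\ell}x_{u,1}\ge-x_{u,1}^2/4$, both costs are at least $\|u\|^2+\frac34\|x_u\|^2\ge\|u\|\|x_u\|$. Lemma 6 therefore applies with $s=2\tau^\ell/\ell!$. ∎

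## VIII. Concluding remarks

One-point cost feedback suffices to learn the continuous-time LQR with an accuracy-independent simulation time, and the optimal sample complexity at such a time is of order $\log(1/\delta)/\epsilon$. With two inputs the simulations can be arbitrarily short at polynomial cost, whereas with one input they cannot.

Some questions remain open. For one input, the least accuracy-independent simulation time that permits polynomial sample complexity lies between orders $n$ and $n^2\log n$, and we have not closed this gap. Our polynomial factors in the dimension have high degree and are not optimized. Finally, Theorem 3(b) uses a particular distribution $\mathcal D$, and specific distributions such as the Gaussian may allow shorter simulations.

## Appendix

### A. Proof of Lemma 1

Let $K\in\mathcal G$ and $P:=P(K)$. From $P\succeq P^\star$ and $\operatorname{trace}((P-P^\star)\Omega)\le\kappa$, we get $\|P\|_2\le2\kappa^2$. Equation (1) gives

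$$\|K\|_2^2/\kappa\le2\kappa\|P\|_2(1+\|K\|_2),$$

so $\|K\|_2\lesssim1$. By (5), $\|P^{-1}\|_2$ and $\|X(K)^{-1}\|_2$ are also $\lesssim1$.

Set $\rho:=1/(8\kappa^4)$ and $\nu:=1/(4\kappa^3)$. For $\|U\|_2\le\rho$,

$$A_{K+U}^TP+PA_{K+U}\preceq-I/(2\kappa)\preceq-\nu P .$$

This proves the exponential decay on $\mathcal G_\rho$. The inverses of both Lyapunov operators are then $\lesssim1$ in the norms induced by $\|\cdot\|_2$ and $\|\cdot\|_F$. The bounds on $X$ and $P$ follow.

On $\mathcal G_\rho$, the derivatives $X'$ and $P'$ in a direction $U$ solve

$$A_KX'+X'A_K^T=BUX+XU^TB^T,\qquad A_K^TP'+P'A_K=-U^TE_K-E_K^TU .$$

Thus $\|X'\|_F,\|P'\|_F\lesssim\|U\|_F$. The derivative of $\nabla f$ is $2(RU-B^TP')X+2E_KX'$, which gives the Hessian bound.

Finally, take $K'=K^\star$ in (4) and complete the square. For $K\in\mathcal G$,

$$f(K)-f^\star\le\operatorname{trace}\big(E_K^TR^{-1}E_KX(K^\star)\big)\lesssim\|E_K\|_F^2\lesssim\|\nabla f(K)\|_F^2. \qquad ∎$$

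### B. Proof of Lemma 4

In this proof, poly stands for $\mathrm{poly}(\kappa,m,n,1/r)$. Both assertions remain true when $\Lambda$ is increased.

*Grid values control homogeneous parts.* For a polynomial $p$ of degree at most four, Newton's formula reads

$$p(K^0+\tfrac r4V)=\sum_{|a|\le4}(\Delta^ap)(K^0)\prod_{i,j}\binom{V_{ij}}{a_{ij}},\qquad V\in\mathbb R^{m\times n}.$$

The forward differences $\Delta^ap$ involve only values on $\mathcal K$. Hence $\sup_{\|K\|_2\le1}|p(K)|\le\mathrm{poly}\cdot\max_{\mathcal K}|p|$. Restricting to lines through the origin gives the same bound, up to an absolute constant, for each homogeneous part of $p$.

We claim that each of the three least-squares design matrices has least singular value at least $1/\mathrm{poly}$ when the previously fitted blocks take their true values. By the preceding paragraph, it suffices to bound the unknown by homogeneous parts of its image.

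*The first two fits.* The quadratic part of $g_0$ is $\operatorname{trace}(RK\Omega K^T)$. At $K=uv^T$ it equals $(u^TRu)(v^T\Omega v)$, which controls any symmetric $\Omega$. The quadratic part $2\operatorname{trace}(RKHK^T)$ of $g_1$ controls $H$ in the same way. The linear part $-2\operatorname{trace}(QBK\Omega)$ of $g_1$ controls $B$.

*The third fit.* The term of $g_2$ that involves $S$ is $2\operatorname{trace}(W_KS\Omega^{-1}Y_K)$. Its cubic part is $-2c(K)$, where

$$c(K):=\operatorname{trace}\big(K^TRKS\Omega^{-1}(BK\Omega+\Omega K^TB^T)\big).$$

Replace $K$, $B$, $S$ by $R^{1/2}K\Omega^{1/2}$, $\Omega^{-1/2}BR^{-1/2}$, $\Omega^{-1/2}S\Omega^{-1/2}$. This changes norms by factors of at most $\kappa$ and reduces us to $R=I$, $\Omega=I$. Then

$$c(K)=\operatorname{trace}(KK^TKSB)+\operatorname{trace}(KSK^TB^TK^T). \tag{10}$$

Let $\sigma:=\sup_{\|K\|_2\le1}|c(K)|$. For $K=uv^T$ with unit vectors $u,v$, the second term vanishes and $c(K)=v^TSBu$. Hence $\|SB\|_2\le\sigma$.

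Because $m\ge2$, we can choose orthonormal $u_1,u_2\in\mathbb R^m$ such that $b_i:=Bu_i$ satisfy $\|b_1\|_2=\|B\|_2$. Take $K=u_1v_1^T+u_2v_2^T$ with unit vectors $v_1,v_2$. This matrix has rank at most two and $\|K\|_2\le\sqrt2$. So $|c(K)|\le2\sqrt2\sigma$, and the first term of (10) has magnitude at most $4\sqrt2\sigma$. Evaluating the second term gives

$$\big|(v_1^TSv_2)(b_2^Tv_1-b_1^Tv_2)\big|\le9\sigma .$$

Combine this with the same inequality for $-v_1$, and then maximize over $v_1$, to obtain

$$\|Sv_2\|_2\,|b_1^Tv_2|\le9\sigma .$$

Let $e:=b_1/\|b_1\|_2$, so that $\|Se\|_2\le\sigma/\|B\|_2$. For a unit vector $v\perp e$, the choice $v_2=(v+e)/\sqrt2$ gives $\|Sv\|_2\le19\sigma/\|B\|_2$. Therefore $\|S\|_2\le20\sigma/\|B\|_2$ for every skew-symmetric $S$, which proves the claim.

*Proof of (a).* Suppose $y^\circ=G\vartheta+b$, $\sigma_{\min}(G)\ge s$, and $\|\hat G-G\|_2\le s/2$. Then

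$$\|\hat G^\dagger(y-\hat b)-\vartheta\|\le\frac2s\big(\|y-y^\circ\|+\|\hat b-b\|+\|\hat G-G\|_2\|\vartheta\|\big).$$

By (7), the design matrix and offset of each fit are poly-Lipschitz on $\Theta$ in the previously fitted blocks. Applying the inequality to the three fits in turn proves (a).

*Proof of (b).* The integral form of a forward difference gives

$$\beta_j(K;\theta)=\int_{[0,1]^{j+1}}\int_0^{h(s_0+\dots+s_j)}\partial_t^{j+2}f_t(K;\theta)\,\mathrm dt\,\mathrm ds .$$

With $\mathcal A(Y):=A_KY+YA_K^T$, the integrand is $\operatorname{trace}\big(W_K\mathrm e^{A_Kt}\mathcal A^{j+1}(\Omega)\mathrm e^{A_K^Tt}\big)$. On the range of integration, $t\|A_K\|_2\le1$. The derivative of $F\mapsto\mathrm e^{Ft}$ has norm at most $t\mathrm e^{t\|F\|_2}$. So the integrand and its gradient in $\theta$ are bounded by poly on the convex set $\Theta$. The inner interval has length at most $3h$, and (b) follows. ∎

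### C. Proof of Lemma 5

Since $\|K^\star\|_2,\|P^\star\|_2\lesssim1$ and $W_{K^\star}\succeq I/\kappa$, there is $C_1\lesssim1$ with

$$(\hat A-\hat BK^\star)^TP^\star+P^\star(\hat A-\hat BK^\star)\preceq-(1-C_1\eta)W_{K^\star}.$$

If $C_1\eta\le1/2$, then $K^\star$ stabilizes $(\hat A,\hat B)$. Integrating along its trajectories shows that the Riccati solution of this pair satisfies $\hat P\preceq(1+2C_1\eta)P^\star$. In particular, $\|\hat P\|_2,\|\hat K\|_2\lesssim1$.

Exchanging the two systems now gives $P^\star\preceq(1+2C_2\eta)\hat P$ for some $C_2\lesssim1$, provided $C_2\eta\le1/2$. Hence $\|\hat P-P^\star\|_2\lesssim\eta$ and $\|\hat K-K^\star\|_2\lesssim\eta$. For a suitable $\bar\eta$ we have $\hat K\in\mathcal G_\rho$. Since $E_{K^\star}=0$, identity (4) gives $f(\hat K)-f^\star\lesssim\|\hat K-K^\star\|_F^2\lesssim m\eta^2$. ∎

### D. Proof of Lemma 6

*No gain is $\epsilon$-optimal for both instances.* Any $K$ is at Frobenius distance $a\ge5\sqrt\epsilon$ from one of the two optimal gains. For that instance, (4) and (5) give

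$$f(K)-f^\star\ge\frac{a^2}{2(9+a)}\ge\frac{25}{19}\,\epsilon. \tag{11}$$

*Distinguishing the instances takes many simulations.* The Hellinger affinity of two densities $p,q$ is $\int\sqrt{pq}$. For the laws of $Z$ and $Z+b$ with $b\ge0$, it equals

$$\frac12\int_0^\infty z(z+b)\,\mathrm e^{-z-b/2}\,\mathrm dz=(1+b/2)\,\mathrm e^{-b/2}\ge\mathrm e^{-b^2/8}. \tag{12}$$

The outputs of a simulation are distributed as $8n\mathrm e^{-Z}c_+(v)$ and $8n\mathrm e^{-Z}c_-(Ov)$. Given $v$, their logarithms differ by a shift of at most $s$. The affinity is jointly concave, so it is at least $\mathrm e^{-s^2/8}$ for every simulation. By successive conditioning, the two transcripts have affinity at least $\mathrm e^{-Ns^2/8}$.

If some test has both error probabilities at most $\delta'$, the Cauchy–Schwarz inequality bounds this affinity by $2\sqrt{\delta'}$. Therefore

$$N\ge4s^{-2}\log(1/(4\delta')). \tag{13}$$

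*Passing to controllable instances.* Controllable pairs are dense, so we can approximate each instance by a sequence of them. The quantities $P^\star$, $K^\star$, and $f(0)$ depend continuously on the pair. Close approximants thus satisfy the hypotheses of Theorem 3. By the slack in (11), their sets of $\epsilon$-optimal gains remain disjoint. The algorithm then yields a test between the approximants with both errors at most $\delta$.

For each fixed $(K,t,v)$, the cost is positive and continuous in $(A,B)$. By (12) and dominated convergence, the law of each simulation converges in total variation. The total variation distance between transcripts is at most the expected sum of these $N$ distances under the limiting instance, and it also tends to zero by dominated convergence. The tests therefore have errors $\delta+o(1)$ on the original instances, and (13) proves the lemma. ∎
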